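# Fixed Radius, No Error Floor: The Critical Radius of Momentum-Guided Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum-SAM (mSAM) evaluates each policy gradient at distance $\rho$ from the current parameters. Its known stationarity guarantee has order $T^{-1/2}+L^2\rho^2$, so it certifies convergence only when the perturbation vanishes. We sharpen this guarantee and show that its error floor is absent for tabular softmax policies. In every finite discounted MDP, any radius $\rho\le 1/(18\sqrt{|\mathcal S|})$ gives a bound with no perturbation term. For bounded gradient estimates, the rate also improves to $T^{-2/3}$. With a full-support initial distribution, the iterates converge almost surely to optimal value from every initialization. The threshold is sharp up to a constant: above $C/\sqrt{|\mathcal S|}$, unbiased bounded noise can trap mSAM forever. The main tool is an optimal bound on the Hessian of the return in terms of its gradient.

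## 1 Introduction

Sharpness-aware minimization (SAM, Foret et al., 2021) is used in reinforcement learning to obtain policies that tolerate parameter perturbations. Anonymous (2027), called *the source paper* below, applies the one-gradient variant mSAM (Becker et al., 2025) to policy optimization. Its main theorem bounds the squared gradient norm by an optimization error, a stochastic-gradient error and a perturbation error $L^2\rho^2$.

That analysis leaves two gaps. 1) The perturbation error does not decrease with training, although the method is run at a fixed radius. 2) Global optimality is proved only with exact gradients, vanishing radii, and the hypothesis that the iterates enter a near-optimal region. The source paper leaves the removal of this hypothesis open. We therefore ask: *how large a fixed radius can policy optimization tolerate without losing convergence?*

We answer this by showing that the curvature of the softmax objective vanishes with its gradient. A fixed perturbation then causes only a relative gradient error.

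**Contributions.**

- We generalize the source paper's main theorem, with a wider step-size range and a better dependence on momentum (Theorem 1).
- For softmax policies, we remove the perturbation error and improve the rate from $T^{-1/2}$ to $T^{-2/3}$ (Theorem 2).
- We prove global convergence with a last-iterate rate, at a fixed radius and with no entry hypothesis (Theorem 3).
- We show that the admissible radius is optimal up to an absolute constant (Theorem 4).

### 1.1 Related Work

Si & Yun (2023) and Adly & Le (2026) show that constant-radius SAM has an error floor on smooth objectives. Floors also appear in the bounds of Oikonomou & Loizou (2025) and, with momentum, Geetika et al. (2026). Known remedies shrink or rescale the perturbation (Khanh et al., 2024; Adly & Le, 2026; Oikonomou & Loizou, 2026). We use the relative-error principle behind these remedies, but leave the perturbation unchanged. Momentum-independent noise terms for unperturbed SGD are due to Liu et al. (2020).

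The closest structural result is by Mei et al. (2021). They bound the softmax Hessian by the gradient norm times a coefficient of order $C_\infty\sqrt{|\mathcal S|}/(1-\gamma)$, where $C_\infty$ measures distribution mismatch. We remove the factor $C_\infty/(1-\gamma)$ and show that what remains is optimal. Our occupancy estimate is in the spirit of the entrywise perturbation bounds of O'Cinneide (1993).

Global convergence is known for exact softmax policy gradient (Agarwal et al., 2021; Mei et al., 2020), for Nesterov momentum with restarts (Chen et al., 2024), and for finite-horizon REINFORCE (Robertson et al., 2025). These results do not allow a persistent perturbation. Our Lemma 2 adapts the argument of Agarwal et al. to that case.

## 2 Preliminaries

**MDPs and softmax policies.** Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu$. Put $\mu_{\min}=\min_s\mu(s)$. The policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ has state values $J_\theta(s)$, action values $Q_\theta$, advantages $A_\theta$ and occupancy $d_\theta(s)=\sum_k\gamma^k\Pr(s_k=s)$. We minimize the *softmax objective* $V(\theta)=-\sum_s\mu(s)J_\theta(s)$. It satisfies

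$$-\nabla V(\theta)(s,a)=d_\theta(s)\,\pi_\theta(a|s)\,A_\theta(s,a),\tag{1}$$

and its gradient is $L$-Lipschitz with $L=8/(1-\gamma)^3$ (Agarwal et al., 2021; Mei et al., 2020).

**Momentum-SAM.** More generally, let $V$ be $L$-smooth and bounded below, and write $\Delta(\theta)=V(\theta)-\inf V$. Starting from $v_0=0$, mSAM iterates

$$z_t=\theta_t-\rho_t\frac{v_t}{\|v_t\|},\qquad v_{t+1}=\beta v_t+g_t,\qquad \theta_{t+1}=\theta_t-\eta_tv_{t+1},$$

with $z_t=\theta_t$ when $v_t=0$. Here $\beta\in[0,1)$, the schedules are deterministic, and $\eta_t>0$ is nonincreasing. Let $\mathbb E_t$ denote expectation given the history before $g_t$ is drawn. Put $h_t=\mathbb E_tg_t$ and $\xi_t=g_t-h_t$.

**Assumption 1.** $h_t=\nabla V(z_t)$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

Our $\sigma^2$ is the source paper's $\sigma^2/B$. Following that paper, define $\alpha_t=\sum_{k\ge0}\beta^k\eta_{t+k}$ and $y_t=\theta_t-\beta\alpha_tv_t$. Then $\alpha_t$ is nonincreasing and lies in $[\eta_t,\eta_t/(1-\beta)]$. The identity $\alpha_t=\eta_t+\beta\alpha_{t+1}$ gives

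$$y_{t+1}=y_t-\alpha_tg_t.\tag{2}$$

**The existing guarantee.** Write

$$W_T=\sum_{t<T}\alpha_t,\qquad \mathcal G_T=\frac1{W_T}\sum_{t<T}\alpha_t\,\mathbb E\|\nabla V(\theta_t)\|^2\ \ge\ \min_{t<T}\mathbb E\|\nabla V(\theta_t)\|^2 .$$

For $\eta_0\le(1-\beta)^3/(L(\beta^2+2(1-\beta)^2))$, the source paper proves (its Theorems 2 and 3, and Eq. (45))

$$\mathcal G_T\le\frac1{W_T}\Big[2\Delta(\theta_0)+\Big(1+\frac{\beta^2}{(1-\beta)^2}\Big)L\sigma^2\sum_{t<T}\alpha_t^2+L^2\sum_{t<T}\alpha_t\rho_t^2\Big].\tag{3}$$

## 3 Method

### 3.1 Separating Two Kinds of Curvature

The floor in (3) comes from the estimate $\|\nabla V(z_t)-\nabla V(\theta_t)\|\le L\rho_t$. We replace it with a form of the generalized smoothness of Zhang et al. (2020).

**Assumption 2.** Whenever $L_1\|\theta'-\theta\|\le1$,

$$\|\nabla V(\theta')-\nabla V(\theta)\|\le\big(L_0+L_1\|\nabla V(\theta)\|\big)\|\theta'-\theta\|.$$

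Every $L$-smooth function satisfies this with $(L_0,L_1)=(L,0)$. Only $L_0$ will contribute to the floor.

### 3.2 Curvature of the Softmax Objective

Define

$$N=\min\Big\{|\mathcal S|,\ \frac1{1-\gamma}\log\frac{e}{(1-\gamma)\mu_{\min}}\Big\}\ge1,$$

with $N=|\mathcal S|$ if $\mu_{\min}=0$.

**Proposition 1 (Curvature is controlled by the gradient).** *The softmax objective satisfies $\|\nabla^2V(\theta)\|\le6\sqrt N\,\|\nabla V(\theta)\|$ for every $\theta$. Consequently,*

$$\|\nabla V(\theta')-\nabla V(\theta)\|\le\big(e^{6\sqrt N\|\theta'-\theta\|}-1\big)\|\nabla V(\theta)\|,\tag{4}$$

*and Assumption 2 holds with $L_0=0$ and $L_1=9\sqrt N$.*

The Hessian couples different states only through the relative change of $d_\theta$. We show that each state contributes a bounded amount to this change, however often it is revisited. The coefficient therefore depends only on how many *distinct* states a trajectory visits.

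## 4 Theoretical Results

We first give a general bound, then specialize it to softmax policies, and finally show that the radius condition is necessary. Proofs are in Appendix B.

**Theorem 1 (Finite-time stationarity of mSAM).** *Let $V$ be $L$-smooth and bounded below, and let Assumptions 1 and 2 hold. Suppose that*

$$\eta_0\le\frac{(1-\beta)^2}{(1+\beta)L}\tag{5}$$

*and $L_1\rho_t\le\lambda<1$ for all $t$. Then, for every $T\ge1$,*

$$\mathcal G_T\le\frac1{(1-\lambda)W_T}\Big[2\Delta(\theta_0)+(1+\beta)L\sigma^2\sum_{t<T}\alpha_t^2+\frac{L_0^2}{1-\lambda}\sum_{t<T}\alpha_t\rho_t^2\Big].$$

Taking $(L_0,L_1,\lambda)=(L,0,0)$ recovers (3) with the noise factor replaced by $1+\beta$. At $\beta=0.9$, this factor falls from $82$ to $1.9$. Condition (5) contains the source paper's whole step-size range, since the comparison reduces to $(1-2\beta)^2\ge0$. Under smoothness alone the last term is unavoidable (Appendix A.1). For softmax policies it disappears.

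**Theorem 2 (No error floor for softmax policies).** *Let $V$ be the softmax objective, let Assumption 1 hold, and suppose $\rho_t\le1/(18\sqrt N)$ for all $t$.*

*(a) Under (5),*

$$\mathcal G_T\le\frac{4\Delta(\theta_0)+4L\sigma^2\sum_{t<T}\alpha_t^2}{W_T}.$$

*(b) If $\|g_t\|\le G$ almost surely and $\eta_0\le(1-\beta)^2/(72\sqrt N\,G)$, then*

$$\mathcal G_T\le\frac{11\Delta(\theta_0)+411N\sigma^4\sum_{t<T}\alpha_t^3}{W_T}.$$

Neither bound contains the radius. In (b), the noise error is also quadratic in the step size. The constant choice $\alpha_t=\min\{\frac{1-\beta}{72\sqrt NG},(\frac{\Delta(\theta_0)}{N\sigma^4T})^{1/3}\}$ gives

$$\mathcal G_T=O\bigg(\frac{\sqrt N\,G\,\Delta(\theta_0)}{(1-\beta)T}+\Big(\frac{\sqrt N\,\sigma^2\Delta(\theta_0)}{T}\Big)^{2/3}\bigg).$$

Thus $O(\varepsilon^{-3})$ updates give $\mathcal G_T\le\varepsilon^2$ at a fixed radius. Bound (3) needs order $\varepsilon^{-4}$ updates and $\rho=O(\varepsilon)$.

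**Remark.** A single rollout of $\pi_{z_t}$ provides a bounded estimate. Draw $k,k'$ independently with $\Pr(k=j)=(1-\gamma)\gamma^j$. Then $g_t=-(1-\gamma)^{-2}r_{k+k'}\nabla\log\pi_{z_t}(a_k|s_k)$ is unbiased, with $G=\sqrt2/(1-\gamma)^2$.

Nearly deterministic policies have small gradients even when they are poor. The next result shows that mSAM does not converge to a poor policy.

**Theorem 3 (Global convergence at a fixed radius).** *In the setting of Theorem 2(a), suppose $\mu_{\min}>0$ and $\sum_t\eta_t=\infty$. Suppose also that $\sigma=0$ or $\sum_t\eta_t^2<\infty$. Then, from every $\theta_0$, almost surely*

$$\limsup_{t\to\infty}\ W_t\,\Delta(\theta_t)\le\frac{3|\mathcal A|^2}{(1-\gamma)^2\mu_{\min}^2}.$$

With exact gradients and a constant step, the optimality gap is $O(1/t)$. With noise and $\eta_t=\eta_0/(\sqrt{t+1}\,\log(t+e))$, it is almost surely $O(\log t/\sqrt t)$. This settles the question left open after Theorem 4 of the source paper.

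**Theorem 4 (The radius threshold is sharp).** *There is an absolute constant $C$ such that, for every large $n$, some two-action MDP with $|\mathcal S|=N=6n+1$ and $\mu_{\min}>0$ has the following property. For every $\beta\in[0,1)$ and every fixed $\rho\ge C/\sqrt N$, there are a bounded estimator satisfying Assumption 1 and a constant $c>0$ such that mSAM started at $\theta_0=0$ obeys*

$$\Pr\big(\|\nabla V(\theta_t)\|\ge c\ \text{ for all }t<T\big)\ge\tfrac12$$

*whenever $1\le T\le\infty$ and $\sum_{t<T}\eta_t^2\le c$.*

Square-summable steps with a divergent sum are allowed here, so Theorems 2 and 3 both fail above $C/\sqrt N$. The worst-case critical radius is therefore $\Theta(N^{-1/2})$. By Theorem 1, the factor $\sqrt N$ in Proposition 1 is optimal as well.

The source paper's PPO implementation freezes the occupancy and advantages at $\theta_t$. This removes the coupling between states, and with it the dependence of the radius on $N$.

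**Corollary 1 (PPO surrogate).** *Let $\mathcal L_\theta(z)=-\sum_{s,a}d_\theta(s)\pi_z(a|s)A_\theta(s,a)$. Replace the first condition of Assumption 1 by $h_t=\nabla\mathcal L_{\theta_t}(z_t)$. Then Theorems 2(a) and 3 hold for all radii $\rho_t\le1/8$. At these radii, PPO clipping with threshold $0.2$ is inactive at $z_t$.*

## 5 Conclusion

For softmax policies, mSAM has no error floor below a radius of order $N^{-1/2}$, and it converges to optimal value from every initialization. Above that order, a floor can occur.

**Limitations & Future Work.** The floor-free results cover tabular softmax policies and, for stationarity, the parameterizations in Appendix A.2. They do not cover general Gaussian policies. Theorem 3 is asymptotic and does not bound the initial transient. The estimator in Theorem 4 is adversarial and depends on the current iterate and momentum. We do not know whether exact gradients or REINFORCE can be trapped at large radii. Corollary 1 assumes unbiased surrogate gradients and one update per batch.

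## Appendix A: Additional Theoretical Results

### A.1 Smoothness Alone Does Not Remove the Floor

Let $b=L\rho/4$ and $V'(x)=\max\{-b,\min\{b,Lx\}\}$ on $\mathbb R$. Run mSAM with exact gradients, fixed radius $\rho$, $\theta_0=\rho/2$ and $\eta_0\le(1-\beta)/L$. Induction on $t$ gives $g_t=(-1)^tb$ and

$$v_t=b\,\frac{\beta^t-(-1)^t}{1+\beta},\qquad \theta_0-\theta_t=\frac b{1+\beta}\sum_{k<t}\eta_k\big(\beta^{k+1}+(-1)^k\big)\in\Big[0,\frac\rho4\Big].$$

The inclusion uses $0\le\sum_{k<t}(-1)^k\eta_k\le\eta_0$. Hence $V'(\theta_t)=L\rho/4$ for all $t$ and every $\beta$.

### A.2 Overparameterized Softmax Policies

Let the logits be $f(\phi)$, where $f$ is $C^2$ and satisfies $\|Df\|\le B_1$, $\|D^2f\|\le B_2$ and $Df\,Df^\top\succeq\kappa^2I$ everywhere, with $\kappa>0$. The chain rule and Proposition 1 give

$$\|\nabla^2(V\circ f)\|\le(6\sqrt NB_1^2+B_2)\,\|\nabla V(f)\|\le\kappa^{-1}(6\sqrt NB_1^2+B_2)\,\|\nabla(V\circ f)\|.$$

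So Theorem 1 again applies with $L_0=0$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Fix a unit vector $w$, and let dots denote derivatives in direction $w$. Drop the subscript $\theta$ and put $\bar w(s)=\sum_a\pi(a|s)w(s,a)$. Then

$$\dot\pi=\pi\,(w-\bar w),\qquad \ddot\pi=\pi\,\big((w-\bar w)^2-\mathrm{Var}_\pi w\big).$$

Since $\sum_a\dot\pi=\sum_a\ddot\pi=\sum_a\pi A=0$, we have

$$c_1(s):=\sum_a\dot\pi Q=\sum_a\pi Aw,\qquad c_2(s):=\sum_a\ddot\pi Q=\sum_a\pi Aw\,(w-2\bar w).$$

Let $P$ be the state transition matrix under $\pi$, and let $R=(I-\gamma P)^{-1}$. Differentiating the Bellman equation gives $\dot J=Rc_1$ and $\ddot J=R(c_2+2\gamma\dot P\dot J)$. Also $d^\top=\mu^\top R$ and $\dot d^\top=\gamma d^\top\dot PR$. Hence

$$-\ddot V=d^\top c_2+2\dot d^\top c_1=\sum_{s,a}d(s)\pi(a|s)A(s,a)\,w(s,a)\Big[w(s,a)-2\bar w(s)+2\frac{\dot d(s)}{d(s)}\Big].\tag{6}$$

States with $d(s)=0$ are unreachable under every softmax policy and are omitted. By Lemma 1, the bracket has absolute value at most $3+2\sqrt{2N}\le6\sqrt N$. Now (1) and Cauchy–Schwarz give the Hessian bound.

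Grönwall's inequality along the segment from $\theta$ to $\theta'$ gives (4). Assumption 2 follows because $e^{2u/3}-1\le u$ on $[0,1]$. ∎

### B.2 Proof of Theorem 1

Define $\Phi_t=\Delta(y_t)+\frac12L\beta\alpha_t^2\|v_t\|^2$. Smoothness, (2) and $\|y_t-\theta_t\|=\beta\alpha_t\|v_t\|$ give

$$\mathbb E_t\Delta(y_{t+1})\le\Delta(y_t)-\alpha_t\langle\nabla V(\theta_t),h_t\rangle+L\beta\alpha_t^2\|v_t\|\|h_t\|+\tfrac12L\alpha_t^2(\|h_t\|^2+\sigma^2).$$

Young's inequality gives

$$2\|v_t\|\|h_t\|\le(1-\beta)\|v_t\|^2+\frac{\|h_t\|^2}{1-\beta},$$

$$\mathbb E_t\|v_{t+1}\|^2\le\|\beta v_t+h_t\|^2+\sigma^2\le\beta\|v_t\|^2+\frac{\|h_t\|^2}{1-\beta}+\sigma^2.$$

Combining these with $\alpha_{t+1}\le\alpha_t$ yields

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\alpha_t\langle\nabla V(\theta_t),h_t\rangle+\frac{L\alpha_t^2(1+\beta)}{2(1-\beta)}\|h_t\|^2+\frac{1+\beta}2L\alpha_t^2\sigma^2.$$

By (5), the coefficient of $\|h_t\|^2$ is at most $\alpha_t/2$. Therefore

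$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\alpha_t}2\Big(\|\nabla V(\theta_t)\|^2-\|h_t-\nabla V(\theta_t)\|^2\Big)+\frac{1+\beta}2L\alpha_t^2\sigma^2.\tag{7}$$

So far we have not used $h_t=\nabla V(z_t)$. With this identity, Assumption 2 gives

$$\|h_t-\nabla V(\theta_t)\|^2\le\big(L_0\rho_t+\lambda\|\nabla V(\theta_t)\|\big)^2\le\frac{L_0^2\rho_t^2}{1-\lambda}+\lambda\|\nabla V(\theta_t)\|^2.$$

Insert this in (7), take expectations and sum. The result follows from $\Phi_0=\Delta(\theta_0)$ and $\Phi_T\ge0$. ∎

### B.3 Proof of Theorem 2

By Proposition 1, we may take $L_0=0$ and $L_1=9\sqrt N$. Then $L_1\rho_t\le\frac12$, so

$$\|h_t-\nabla V(\theta_t)\|\le\tfrac12\|\nabla V(\theta_t)\|.\tag{8}$$

Part (a) is Theorem 1 with $\lambda=\frac12$.

For (b), integrating Assumption 2 gives, whenever $L_1\|u\|\le1$,

$$V(x+u)\le V(x)+\langle\nabla V(x),u\rangle+\tfrac12L_1\|\nabla V(x)\|\,\|u\|^2.\tag{9}$$

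Since $\|v_t\|\le G/(1-\beta)$, the step-size condition implies

$$L_1\|y_t-\theta_t\|\le\tfrac18,\qquad L_1\|y_t-z_t\|\le\tfrac58,\qquad L_1\alpha_tG\le\tfrac18.$$

Put $\Gamma_t=\|\nabla V(y_t)\|$. Assumption 2 gives $\langle\nabla V(y_t),h_t\rangle\ge\frac38\Gamma_t^2$ and $\|h_t\|\le2\Gamma_t$. By (2) and (9),

$$\mathbb E_tV(y_{t+1})\le V(y_t)-\tfrac38\alpha_t\Gamma_t^2+\tfrac12L_1\Gamma_t\alpha_t^2(\|h_t\|^2+\sigma^2).$$

As $\|h_t\|\le G$, we have $\frac12L_1\Gamma_t\alpha_t\|h_t\|^2\le\frac18\Gamma_t^2$. Young's inequality gives $\frac12L_1\Gamma_t\alpha_t\sigma^2\le\frac18\Gamma_t^2+\frac12L_1^2\alpha_t^2\sigma^4$. Summing,

$$\sum_{t<T}\alpha_t\,\mathbb E\Gamma_t^2\le8\Delta(\theta_0)+4L_1^2\sigma^4\sum_{t<T}\alpha_t^3.$$

Finally, use $\|\nabla V(\theta_t)\|\le\frac98\Gamma_t$ and $L_1^2=81N$. ∎

### B.4 Proof of Theorem 3 and Corollary 1

We first treat the surrogate. Its occupancy and advantages do not vary with $z$, so the computation leading to (6) has no $\dot d$ term. It gives $\|\nabla^2\mathcal L_\theta\|\le3\|\nabla\mathcal L_\theta\|$. Since $\nabla\mathcal L_\theta(\theta)=\nabla V(\theta)$ and $e^{3/8}-1<\frac12$, Grönwall's inequality gives (8). With (7), this proves Theorem 2(a) for the surrogate. The ratios $\pi_{z_t}/\pi_{\theta_t}$ lie in $[e^{-\sqrt2/8},e^{\sqrt2/8}]\subset(0.8,1.2)$, so clipping is inactive.

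We now prove global convergence in both settings. Set $\vartheta_t=z_t$ under Assumption 1, and $\vartheta_t=\theta_t$ for the surrogate. In either case (8) holds, and

$$-h_t(s,a)=d_{\vartheta_t}(s)\,\pi_{z_t}(a|s)\Big[A_{\vartheta_t}(s,a)-\sum_b\pi_{z_t}(b|s)A_{\vartheta_t}(s,b)\Big].\tag{10}$$

**Step 1: the gradient vanishes.** By Theorem 2(a), $\sum_t\alpha_t\|\nabla V(\theta_t)\|^2<\infty$ almost surely. The martingale $\sum_t\alpha_t\xi_t$ is bounded in $L^2$, so it converges almost surely. Fix a path with both properties.

On this path $\alpha_th_t\to0$ and $\alpha_tg_t\to0$. Hence $\alpha_t\|v_t\|\le\sum_{k<t}\beta^{t-1-k}\alpha_k\|g_k\|\to0$. As is standard in stochastic approximation, subtract the future noise by setting $x_t=y_t-\sum_{k\ge t}\alpha_k\xi_k$. Then

$$x_{t+1}=x_t-\alpha_th_t,\qquad x_t-\theta_t\to0.$$

Now write $\Gamma_t=\|\nabla V(x_t)\|$. By (4) and (8), $\|h_t-\nabla V(x_t)\|\le0.6\,\Gamma_t$ for large $t$. Since $\alpha_th_t\to0$, inequality (9) and Assumption 2 give, for large $t$,

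$$V(x_{t+1})\le V(x_t)-\tfrac13\alpha_t\Gamma_t^2,\qquad|\Gamma_{t+1}-\Gamma_t|\le2L_1\alpha_t\Gamma_t^2.\tag{11}$$

Thus $\sum_t\alpha_t\Gamma_t^2<\infty$ and $\Gamma_t$ converges. Its limit is zero because $\sum_t\alpha_t=\infty$.

**Step 2: the values converge.** Consider the polygonal path through $x_0,\vartheta_0,x_1,\vartheta_1,\dots$. Its edges have bounded length, so by (4) the gradient tends to zero along the whole path. Since $d_\theta(s)\ge\mu_{\min}$, every accumulation policy satisfies $\pi(a|s)A^\pi(s,a)=0$ for all $s,a$.

Such a policy has the same value vector as any deterministic policy in its support. The value vector therefore approaches a finite set. It is continuous along the path, so it converges to one element of that set. Let $A_\infty$ be the corresponding advantage function.

**Step 3: the limit is optimal.** The ratios $\pi_{z_t}/\pi_{\vartheta_t}$ are bounded, so $\pi_{z_t}A_{\vartheta_t}\to0$. Hence the bracket in (10) converges to $A_\infty(s,a)$, and its product with $\pi_{z_t}(a|s)$ tends to zero. Also $z_t-x_t$ is bounded.

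Apply Lemma 2 at each state $s$, with $p_t=\pi_{z_t}(\cdot|s)$ and $\lambda_t=\alpha_td_{\vartheta_t}(s)$. It gives $A_\infty\le0$, which is the Bellman optimality condition.

**Step 4: the rate.** Let $a_t(s)$ be a most probable action of $\pi_{x_t}(\cdot|s)$. By (1),

$$|A_{x_t}(s,a_t(s))|\le|\mathcal A|\,\Gamma_t/\mu_{\min}\to0.$$

Since $A_{x_t}\to A_\infty$, the deterministic policy $a_t$ is optimal for large $t$. The performance-difference identity (Agarwal et al., 2021) expresses $\Delta(x_t)$ as the sum of these advantages, weighted by the occupancy of $a_t$. This occupancy has total mass $1/(1-\gamma)$. Therefore

$$\Delta(x_t)\le D\,\Gamma_t,\qquad D=\frac{|\mathcal A|}{(1-\gamma)\mu_{\min}}.$$

If $\Delta(x_t)=0$ for some $t$, all policies are optimal and there is nothing to prove. Otherwise, (11) gives $1/\Delta(x_{t+1})\ge1/\Delta(x_t)+\alpha_t/(3D^2)$ for large $t$. Hence $\limsup_tW_t\Delta(x_t)\le3D^2$.

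Finally, apply (9) to a step of length $1/L_1$ against the gradient. This shows $\|\nabla V\|\le2L_1\Delta$ everywhere. Thus $\Delta(\theta_t)\le e^{2L_1\|\theta_t-x_t\|}\Delta(x_t)$, and the exponential factor tends to one. ∎

### B.5 Proof of Theorem 4

**Step 1: a six-state MDP.** Place the states on the cycle $\mathbb Z_6$. The edges $\{0,1\},\{2,3\},\{4,5\}$ are *paid* and give reward $1$. The other three are *unpaid* and give reward $0$. At each state the agent crosses one of its two edges. Use discount $3/4$ and a uniform start.

Let $H(o)$ be the return when state $j$ takes its paid edge with probability $q_j$ and log-odds $o_j$. Then

$$\partial_jH=d(j)\,q_j(1-q_j)\,\big[Q(j,\text{paid})-Q(j,\text{unpaid})\big].$$

At $o^+=0$ all state values agree, so every bracket equals $1$ and $\sum_j\partial_jH(o^+)>0$.

Next keep $o_0=0$ and send the other log-odds to $\pm\infty$, so that states $1,2$ use the edge $\{1,2\}$ and states $4,5$ use $\{4,5\}$. The values of states $1$ and $5$ tend to $0$ and $4$. The bracket at state $0$ therefore tends to $1-3=-2$, while the other partial derivatives vanish. So some finite $o^-$ has $\sum_j\partial_jH(o^-)<0$.

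**Step 2: amplification.** Replace state $j$ by a chain $(j,1),\dots,(j,n)$, and add an absorbing state with zero reward. *Crossing* to $k$ now means moving to $(k,1)$ with probability $3/4$ and being absorbed otherwise. There are two actions at $(j,i)$:

- *Advance* moves to $(j,i+1)$ if $i<n$. If $i=n$, it earns $1$ and crosses the paid edge of $j$.
- *Reset* crosses the unpaid edge of $j$ with probability $2^{-n}$, and otherwise returns to $(j,1)$.

All other rewards are zero. For now take $\gamma=1$ and start uniformly on the states $(j,1)$. Every policy is absorbed in finite expected time. Hence the return $F$ and its derivatives are continuous in the policy, $\gamma$ and $\mu$, including at $\gamma=1$.

Let $p_{j,i}$ be the probability of advancing, let $\ell_{j,i}$ be its log-odds, and put $P_j=\prod_ip_{j,i}$. Then

$$F=H(o),\qquad o_j=\log\frac{2^nP_j}{1-P_j},\qquad\frac{\partial o_j}{\partial\ell_{j,i}}=\frac{1-p_{j,i}}{1-P_j}.$$

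Write $\psi=\sum_{j,i}\partial F/\partial\ell_{j,i}$. At $\ell_{j,i}=2o_j^\pm/n$, we have $o\to o^\pm$ and $\psi/n\to\frac12\sum_j\partial_jH(o^\pm)$ as $n\to\infty$. Using the logits $(\ell/2,-\ell/2)$, both points lie in the ball

$$\mathcal B=\{\theta:\|\theta\|\le\sqrt{2/n}\,\|o^-\|\}.$$

So for large $n$, the function $\psi$ takes both signs on $\mathcal B$, and $\psi(0)>0$. The radius of $\mathcal B$ is at most $C/\sqrt{6n+1}$, where $C=\sqrt{14}\,\|o^-\|$.

**Step 3: the gradients surround zero.** We claim that $0$ is interior to the convex hull of $\nabla_\ell F(\mathcal B)\subset\mathbb R^{6n}$. Otherwise, some $w\ne0$ satisfies $\langle w,\nabla_\ell F\rangle\ge0$ on $\mathcal B$.

Both $F$ and $\mathcal B$ are invariant under permutations within chains and under the maps $j\mapsto j+2$ and $j\mapsto1-j$. These generate a group that is transitive on the $6n$ coordinates. Every image of $w$ under this group satisfies the same inequality. The average of the images is a multiple of the all-ones vector, and this multiple is zero because $\psi$ takes both signs. A sum of nonnegative functions therefore vanishes, so $\langle w,\nabla_\ell F\rangle=0$ on $\mathcal B$. By analyticity, it vanishes everywhere.

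Now hold $\ell_{j,i}=0$ and send all other log-odds to $+\infty$. When every other vertex takes its paid edge, the paid edge is strictly better at $j$. So $\nabla_\ell F$ tends to a positive multiple of the $(j,i)$ coordinate vector. Hence $w_{j,i}=0$ for all $j,i$, a contradiction.

Choose finitely many points of $\mathcal B$ whose gradients have $0$ in the interior of their convex hull. This property and $\nabla F(0)\neq0$ survive small changes of $\gamma$ and $\mu$. Fix such a change with $\mu_{\min}>0$ and $1-1/|\mathcal S|\le\gamma<1$, so that $N=|\mathcal S|$. This is the required MDP, with $V=-F$.

**Step 4: the estimator.** Fix $\rho\ge C/\sqrt N$. Adding a constant to all logits does not change the gradient, so we may move the chosen points onto the sphere of radius $\rho$. Add the points $\pm\rho e_k$ for all coordinate vectors $e_k$. Call the resulting points $\rho u_1,\dots,\rho u_m$.

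Zero is a convex combination of their gradients with strictly positive weights. Also, the linear map $\nu\mapsto\big(\sum_i\nu_i,\sum_i\nu_i\nabla_\ell F(\theta+\rho u_i)\big)$ is onto at $\theta=0$ and continuous in $\theta$. Hence, on a small closed ball $\mathcal U$ around $0$, there are continuous probability weights $\nu_i(\theta)>0$ with

$$\sum_i\nu_i(\theta)\,\nabla V(\theta+\rho u_i)=0.\tag{12}$$

Shrink $\mathcal U$ so that $\|\nabla V\|$ is bounded away from zero on it. Let $\tau$ be the first time that $\theta_t\notin\mathcal U$.

The gradient is bounded and the $u_i$ include all $\pm e_k$. So we can write $-\nabla V(z_t)=\sum_ib_iu_i$ with uniformly bounded coefficients $b_i\ge1$. For $t<\tau$, draw

$$v_{t+1}=\begin{cases}v_t&\text{with probability }\beta,\\[2pt]-\dfrac{b_iu_i}{(1-\beta)\nu_i(\theta_t)}&\text{with probability }(1-\beta)\nu_i(\theta_t),\end{cases}$$

and report $g_t=v_{t+1}-\beta v_t$. For $t\ge\tau$, report the exact gradient. Then $g_t$ and $v_t$ are uniformly bounded, and $\mathbb E_tg_t=\nabla V(z_t)$.

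**Step 5: the iterates are trapped.** Constants below may depend on the MDP, $\rho$ and $\beta$, but not on the step sizes. For $k<\tau$, the next perturbation either repeats the current one or equals $\rho u_i$. Since $\theta_{k+1}-\theta_k=O(\eta_k)$, identity (12) gives $\mathbb E_kh_{k+1}=\beta h_k+O(\eta_k)$. With $\zeta_k=h_{k+1}-\mathbb E_kh_{k+1}$, this reads

$$(1-\beta)h_k=(h_k-h_{k+1})+\zeta_k+O(\eta_k).$$

Summation by parts gives $\sum_{k<t}\alpha_k(h_k-h_{k+1})=O(\alpha_0)$. By (2), for every finite $t\le\min\{\tau,T\}$,

$$\theta_t=-\sum_{k<t}\alpha_k\Big(\xi_k+\frac{\zeta_k}{1-\beta}\Big)+O\Big(\alpha_0+\sum_{k<t}\alpha_k^2\Big).$$

Suppose $\sum_{k<T}\eta_k^2\le c\le1$. The remainder is $O(\sqrt c)$, and the first term is a martingale with second moment $O(c)$. For small $c$, Doob's inequality shows that $\theta_t\in\mathcal U$ for all $t<T$ with probability at least $\frac12$. Decrease $c$ so that $c\le\min_{\mathcal U}\|\nabla V\|$. ∎

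### B.6 Helpful Lemmas

**Lemma 1 (Relative sensitivity of the occupancy).** *For every unit direction $w$ and every state $s^\circ$ with $d(s^\circ)>0$, we have $|\dot d(s^\circ)|\le\sqrt{2N}\,d(s^\circ)$.*

*Proof.* Kill the chain with probability $1-\gamma$ after each action, so that $d(s)$ is the expected number of visits to $s$. Let $m(s,a)$ be the expected number of visits to $s^\circ$ strictly after playing $a$ at $s$. The identity $\dot d^\top=\gamma d^\top\dot PR$ becomes

$$\dot d(s^\circ)=\sum_sd(s)\sum_a\dot\pi(a|s)\,m(s,a).\tag{13}$$

Fix $s$, and let bars denote averages over $\pi(\cdot|s)$. After playing $a$, let $q(a)$ be the probability of returning to $s$. Let $n(a)$ be the expected number of later visits to $s^\circ$, counted up to and including the first return, or until killing if there is no return.

The strong Markov property gives $m(s,a)=n(a)+q(a)\bar m$, and therefore $\bar n=(1-\bar q)\bar m$. Consequently,

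$$\sum_a\dot\pi\,m=\sum_a\pi w\,(m-\bar m)=\sum_aw\cdot\pi n-\sum_aw\cdot\pi(1-q)\bar m.$$

The weights $\pi n$ and $\pi(1-q)\bar m$ are nonnegative and have the same total mass $\bar n$. So the last expression has absolute value at most

$$\bar n\,\big(\max_aw(s,a)-\min_aw(s,a)\big)\le\sqrt2\,\bar n\,\|w(s,\cdot)\|.$$

Put $\omega_s=d(s)\bar n/d(s^\circ)$. By (13) and Cauchy–Schwarz,

$$|\dot d(s^\circ)|\le d(s^\circ)\Big(2\sum_s\omega_s^2\Big)^{1/2}.$$

Assign each visit to $s^\circ$ to the last earlier visit to $s$, if there is one. This shows that $d(s)\bar n$ is the expected number of visits to $s^\circ$ that are preceded by a visit to $s$. Hence $\omega_s\le1$, and $\sum_s\omega_s^2\le|\mathcal S|$.

A visit at time $k$ is preceded by at most $k$ distinct states. If $\mu_{\min}>0$, it follows that

$$\sum_s\omega_s^2\le\sum_s\omega_s\le\sum_kk\,\frac{\gamma^k\Pr(s_k=s^\circ)}{d(s^\circ)}\le\sum_{j\ge1}\min\Big\{1,\frac{\gamma^j}{(1-\gamma)\mu_{\min}}\Big\}\le\frac{1}{1-\gamma}\log\frac e{(1-\gamma)\mu_{\min}}.$$

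The third inequality sums tail probabilities and uses $d(s^\circ)\ge\mu_{\min}$. The fourth uses $\gamma^j\le e^{-(1-\gamma)j}$ and compares the sum with an integral. ∎

**Lemma 2 (No positive advantage in the limit).** *Let $x_t\in\mathbb R^{\mathcal A}$ satisfy $x_{t+1}(a)=x_t(a)+\lambda_tp_t(a)A_t(a)$. Suppose that:*

- *the numbers $\lambda_t>0$ are bounded;*
- *each $p_t$ is a positive probability vector, and $p_t(a)/p_t(b)\le Ke^{x_t(a)-x_t(b)}$ for all $a,b,t$;*
- *$\sum_ap_t(a)A_t(a)=0$ for all $t$;*
- *$A_t(a)\to A(a)$ and $p_t(a)A_t(a)\to0$ for every $a$.*

*Then $A(a)\le0$ for every $a$.*

*Proof.* Suppose $A(b)>0$, so that $p_t(b)\to0$. After discarding finitely many times, $x_t(b)$ is increasing, and $x_t(a)$ is decreasing whenever $A(a)<0$. The sum $\sum_ax_t(a)$ is constant, and all increments are bounded.

We first show that $x_t(b)\to\infty$. If not, then $\sum_t\lambda_tp_t(b)<\infty$. Whenever $x_t(a)\le x_t(b)$, we have $p_t(a)\le Kp_t(b)$, so the steps of $x_t(a)$ at these times have finite total length. At all other times $x_t(a)>x_0(b)$. Every coordinate is therefore bounded below, and hence bounded, since their sum is constant. This contradicts $p_t(b)\to0$.

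It follows that $p_t(a)=o(p_t(b))$ whenever $A(a)<0$. If $A(a)=0$ and $x_t(a)\le x_t(b)$, then

$$p_t(a)|A_t(a)|\le K|A_t(a)|\,p_t(b)=o(p_t(b)).$$

So once $x_t(a)\le x_t(b)$ holds at a sufficiently late time, it holds forever. The set

$$E=\{a:\ A(a)=0,\ x_t(a)>x_t(b)\}$$

is therefore eventually independent of $t$. It is nonempty, because every action outside it has probability tending to zero. Thus $\sum_{a\in E}x_t(a)\to\infty$.

For large $t$, however, the increment of this sum is

$$-\lambda_t\sum_{a\notin E}p_t(a)A_t(a)\le-\lambda_tp_t(b)\big(A(b)-o(1)\big)<0.$$

This is a contradiction. ∎
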